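# Nearly Optimal Aggregation Bounds in Stochastic Production Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge bounded the value of a single-product, multi-stage production problem by expressions that involve only the marginal demand distributions. We construct two aggregate problems that approach the best bounds obtainable from this information. Demands are bounded, nonnegative and arbitrarily dependent, and costs may vary with time. Let ε\* be the largest gap between the expected value problem and the stochastic program that the marginals permit. For any δ ∈ (0,1] and ζ > 0, our lower bound is within δε\* + ζ of the best possible one. The upper bound is always valid, and has the same accuracy if the first demand has no atoms. The aggregates have size polynomial in the horizon, 1/δ, and the logarithms of 1/ζ and the data. Computing the best lower bound exactly is #P-hard, and computing the best upper bound is NP-hard.

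## 1. Introduction

A production plan that responds to demand in every period is the solution of a stochastic program whose size grows exponentially with the horizon. Birge [3] applied the aggregation method of Zipkin [22] to such a program with overtime and minimum cumulative production levels. His Proposition places the optimal value in an interval computed from a one-period problem and the marginal demand distributions. That interval can be very wide, and as printed it is not always valid (Section 4). We ask how narrow a valid interval based on the marginals can be.

Bitran and Yanasse [5] studied deterministic approximations of this model. General multi-stage bounds were developed by Birge [4], Wright [21], Kuhn [13] and Maggioni and Pflug [15]; see the survey [16]. These methods do not guarantee nearly best possible bounds from a problem of polynomial size. Exact worst cases are known for supermodular two-stage problems (Long, Qi and Zhang [14]) and for robust problems with a scalar state (Bertsimas, Iancu and Parrilo [2]). Altschuler and Boix-Adserà [1] optimize the expectation of certain fixed functions over distributions with given marginals. Our objective is not of that form, since the joint distribution also determines what the planner learns.

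The closest approximation results concern one specified distribution with independent demands. Halman et al. [8] and Halman and Nannicini [9] give fully polynomial schemes for a scalar state. Chen, Dawande and Janakiraman [6] give a pseudo-polynomial additive scheme for L♮-convex problems of fixed dimension. We borrow geometric rounding from the former and the preservation of L♮-convexity [17] under approximation from the latter. Here the state is two-dimensional, and all joint distributions must be handled together.

Section 2 rewrites the problem with nonnegative costs. Section 3 aggregates demand histories by shadow price for a lower bound, and by state for an upper bound. The lower bound is nearly best possible, and so is the upper bound when the first demand has no atoms. To our knowledge, these are the first polynomial-size bounds for this model with such a guarantee. Section 4 gives examples and hardness results.

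## 2. Problem Definition and Reduced Costs

We absorb the discount factor $\rho^{t-1}$ into the coefficients and eliminate the overtime, inventory and backorder variables of [3]. With $D_t=d_1+\dots+d_t$, the problem is

$$z^*(P)=\sup\ E_P\sum_{t=1}^T\big[p_tx_t-q_t(x_t-k_t)^+-h_t(y_t-D_t)^+\big]\tag{1}$$

$$\text{subject to}\quad x_t=y_t-y_{t-1}\ge0,\qquad y_t\ge b_t,\qquad y_0=0 .$$

Here $P$ is the joint distribution of the demands, and $y_t$ is a function of $d_1,\dots,d_t$. Throughout, $q_t,h_t,k_t,b_t\ge0$, $0\le d_t\le d_t^{\max}<\infty$, and

$$p_t\le q_t+\sum_{\tau\ge t}h_\tau .\tag{2}$$

If (2) fails, then (1) is unbounded.

Let $\mathcal P$ be the set of joint distributions with given marginals $F_1,\dots,F_T$. Let $\bar z$ be the value of the expected value problem, in which each $d_t$ is replaced by its mean $\bar d_t$. Define

$$z^{\min}=\inf_{P\in\mathcal P}z^*(P),\qquad z^{\max}=\sup_{P\in\mathcal P}z^*(P),\qquad \varepsilon^*=\bar z-z^{\min}.$$

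Any valid pair of bounds that depends on $P$ only through its marginals encloses $[z^{\min},z^{\max}]$.

We first bound production. Put $B_0=\max\{\sum_t d_t^{\max},\max_t b_t\}$ and $B=1+B_0+\sum_t k_t$. Given a policy with cumulative overtime $O_t=\sum_{\tau\le t}(x_\tau-k_\tau)^+$, replace $y_t$ by $y_t-(O_t-B_0)^+$. This removes only overtime, and every altered $y_t$ remains at least $B_0$. By (2), profit does not fall on any demand path. We may therefore impose $y_t\le B$ whenever convenient.

Next let $c_t(x)=-p_tx+q_t(x-k_t)^+$, and let $(\bar x,\bar y)$ solve the expected value problem. Linear programming duality gives

- a subgradient $\bar\lambda_t$ of $c_t$, restricted to $[0,\infty)$, at $\bar x_t$;
- a subgradient $\bar a_t\in[0,h_t]$ of $h_t(\cdot)^+$ at $\bar y_t-\bar D_t$;
- a multiplier $\bar\sigma_t\ge0$ with $\bar\sigma_t(\bar y_t-b_t)=0$,

such that $\bar\lambda_t-\bar\lambda_{t+1}+\bar a_t-\bar\sigma_t=0$, where $\bar\lambda_{T+1}=0$. Define convex functions on the real line by

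$$\varphi_t(x)=c_t(x)-c_t(\bar x_t)-\bar\lambda_t(x-\bar x_t),\qquad \psi_t(i)=h_ti^+-\bar a_ti,\qquad \chi_t(y)=\bar\sigma_t(y-b_t).$$

The *reduced cost* of period $t$ is

$$r_t(y,y',D)=\varphi_t(y'-y)+\psi_t(y'-D)+\chi_t(y').$$

Its three terms are nonnegative on feasible plans and vanish at the expected value solution. In the sum over $t$, the multiplier terms in $y$ cancel, so

$$\sum_t r_t(y_{t-1},y_t,D_t)=\bar z-\text{profit}+\sum_t\bar a_t(D_t-\bar D_t).\tag{3}$$

In the maximum norm, $r_t$ has Lipschitz constant $L_t=2(|p_t|+q_t+|\bar\lambda_t|+h_t+\bar\sigma_t)$. Put $K=1+\sum_tL_t$.

For any $P$ on $\prod_t[0,d_t^{\max}]$, let $R(P)$ be the infimum of $E_P\sum_t r_t$ over policies. Let $f(d)$ be the minimum of $\sum_t r_t$ when the demand vector $d$ is known in advance. The function $f$ is convex and Lipschitz, and using the plan $\bar y$ shows that $0\le f\le KB$. By (3),

$$\bar z-z^*(P)=R(P)\ge E_Pf(d)\ge0\qquad(P\in\mathcal P).\tag{4}$$

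We use two standard results. A continuous convex-concave function on a product of compact convex sets has a saddle point [19]. Minimizing a submodular function over some of its variables leaves a submodular function [20].

## 3. Aggregation by Prices and by States

Fix $0<\delta\le1$ and $\zeta>0$, and put

$$J=\lceil\log_2(2+8TBK/\zeta)\rceil .$$

### 3.1. The price aggregate

Let $\theta=1-\delta/(2T)$ and $n=\lceil2TJ/\delta\rceil$. Then

$$\theta^{-T}\le1+\delta,\qquad \kappa_0:=4BK\theta^n\le\zeta/(2T).\tag{5}$$

Arrange six directions in the cyclic order

$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1).$$

Let $\Lambda$ consist of all $ae+a'e'$, where $e,e'$ are adjacent directions and $a,a'\in\{0,K,K\theta,\dots,K\theta^n\}$. Thus $|\Lambda|=O(T^2J^2/\delta^2)$. A point $\nu=(\lambda,\mu)\in\Lambda$ prices cumulative production and cumulative demand. Put

$$Q_t=[0,B]\times\Big[0,\sum_{\tau\le t}d_\tau^{\max}\Big],\qquad Z_t=\{(y,y',D):(y,D)\in Q_t,\ \max(y,b_t)\le y'\le B\}.$$

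The aggregate variables $w_t(\nu,\nu')\ge0$ are the probabilities that periods $t$ and $t+1$ carry prices $\nu$ and $\nu'$. With $\pi_t(\nu)=\sum_{\nu'}w_t(\nu,\nu')$, the constraints are

$$\sum_\nu\pi_1(\nu)=1,\qquad \sum_\nu w_t(\nu,\nu')=\pi_{t+1}(\nu')\quad(1\le t\le T),$$

where $\pi_{T+1}$ is the unit mass at $0$. The aggregate problem is

$$A^-=\max_w\sum_{t=1}^T\Big\{C_t(\pi_t)+\sum_\nu\ \min_{Z_t}\ \sum_{\nu'}w_t(\nu,\nu')\big[r_t(y,y',D)-\nu\cdot(y,D)+\nu'\cdot(y',D)\big]\Big\}.\tag{6}$$

Here $C_t(\pi)$ is the largest value of $E[\mu d]$ when $(\lambda,\mu)\sim\pi$ and $d\sim F_t$. It is attained by pairing large $\mu$ with large $d$. If $\mu^1<\mu^2<\cdots$ are the possible values of $\mu$, then

$$C_t(\pi)=\mu^1\bar d_t+\sum_{j\ge2}(\mu^j-\mu^{j-1})\int_{1-\pi\{\mu\ge\mu^j\}}^1F_t^{-1}(u)\,du,\tag{7}$$

which is concave in $\pi$.

Each inner minimum in (6) is attained at a vertex formed by three of eight planes: the six bounding $Z_t$, together with $y'-y=k_t$ and $y'=D$. It is therefore a minimum of at most 56 linear functions of $w$. So (6) is a concave program with $O(T|\Lambda|^2)$ variables. Taking all prices zero shows $A^-\ge0$.

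To analyze (6), let $\mathcal L(Q,c)$ be the set of nonnegative convex functions $g$ on a rectangle $Q\subset[0,B]^2$ with two further properties. They have Lipschitz constant $c$ in each variable. They are also L♮-convex, meaning that

$$(v_0,v_1,v_2)\mapsto g(v_1-v_0,\,v_2-v_0)$$

is submodular when $g$ is set to $+\infty$ outside $Q$. The set $\mathcal L(Q,c)$ is convex and closed under uniform limits. Recall that a convex function of a difference of two variables is submodular.

**Lemma 1.** *Let $g\in\mathcal L(Q,c)$ with $c\le K$, and let $s\in Q$. There is $\tilde g\in\mathcal L(Q,c)$, a maximum of affine functions with slopes in $\Lambda$, such that $\tilde g\le g$ and $\tilde g(s)\ge\theta g(s)-\kappa_0$.*

*Proof.* The function $\min_{s'\in Q}\{g(s')+c\|\cdot-s'\|_1\}$ is a convex extension of $g$ to the plane. Hence $g$ has a subgradient $\nu$ at $s$ with $\|\nu\|_\infty\le c$. Write $\nu=ae+a'e'$ with $e,e'$ adjacent and $a,a'\ge0$. Adjacent directions have no coordinates of opposite sign. Thus $a,a'\le c$, and reducing $a$ or $a'$ cannot increase the norm.

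Use coordinates $u=e\cdot(y,D)$ and $u'=e'\cdot(y,D)$. For each of the six adjacent pairs, $(u,u')=\pm(v_i-v_l,\,v_j-v_l)$ with $\{i,j,l\}=\{0,1,2\}$. Setting $v_l=0$ shows that $g$ is submodular in $(u,u')$.

Let $m(\alpha,\alpha')=\min_Q\{g-\alpha u-\alpha'u'\}$. Take minimizers for $m(a,0)$ and $m(0,a')$. Evaluating $g$ at their meet and $g-au-a'u'$ at their join gives

$$m(0,0)+m(a,a')\le m(a,0)+m(0,a').\tag{8}$$

Now set

$$g_0=m(0,0)+\big[au+m(a,0)-m(0,0)\big]^++\big[a'u'+m(a,a')-m(a,0)\big]^+ .$$

This is a maximum of four affine functions. Three lie below $g$ by the definition of $m$, and the one with slope $a'e'$ does so by (8). The one with slope $\nu$ equals $g$ at $s$. Hence $g_0\le g$ and $g_0(s)=g(s)$. Also $m(0,0)\ge0$.

Consider each of the two positive-part terms. If its coefficient ($a$ or $a'$) is at least $K\theta^n$, multiply the term by a factor in $[\theta,1]$ that makes the coefficient a grid value. Otherwise replace the term by its minimum on $Q$, which loses at most $2BK\theta^n$. The result is a nonnegative sum of convex functions of differences, and it has all the stated properties. ∎

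**Lemma 2.** *With $\varepsilon^-=(1+\delta)A^-+\zeta$, we have $A^-\le\varepsilon^*\le\varepsilon^-$.*

*Proof.* For $\nu,\nu'\in\mathbb R^2$, let

$$\gamma_t(\nu,\nu')=\min_{Z_t}\{r_t(y,y',D)-\nu\cdot(y,D)+\nu'\cdot(y',D)\},$$

which is concave in $\nu'$. If $(\nu_t,\nu_{t+1})$ has distribution $w_t$, then the sum over $\nu$ in (6) equals $E\,\gamma_t(\nu_t,E[\nu_{t+1}\mid\nu_t])$.

*Step 1: $A^-\le\varepsilon^*$.* This is weak duality, in the manner of Rockafellar and Wets [18]. Take an optimal $w$ and a Markov chain $\nu_t=(\lambda_t,\mu_t)$ with these pair probabilities. Given the chain, draw the demands independently, with the distribution of $d_t$ depending only on $\nu_t$ and attaining $C_t(\pi_t)$. The demands then have a distribution $P\in\mathcal P$. For any policy with $y_t\le B$, telescoping gives

$$\sum_tr_t=\sum_t\mu_td_t+\sum_t\big[r_t-\nu_t\cdot(y_{t-1},D_t)+\nu_{t+1}\cdot(y_t,D_t)\big].$$

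Conditioning the $t$-th bracket on all prices and demands through period $t$ replaces $\nu_{t+1}$ by $E[\nu_{t+1}\mid\nu_t]$. Therefore $R(P)\ge A^-$.

*Step 2: a recursion with restricted slopes.* Let $P$ have finite support. Functions with index $t$ will also depend on the history $\omega_t=(d_1,\dots,d_t)$. For $(y,D)\in Q_t$ define

$$(\mathcal T_tg)(y,D)=\min_{y':\,(y,y',D)\in Z_t}\big\{r_t(y,y',D)+E[g(y',D+d_{t+1})\mid\omega_t]\big\},$$

where $g$ denotes one function for each successor of $\omega_t$. We take $d_{T+1}=0$ and $Q_{T+1}=Q_T$. Starting from $V_{T+1}=\hat V_{T+1}=0$, put $V_t=\mathcal T_tV_{t+1}$ and

$$\beta_t(\nu)=\min_{s\in Q_t}\{(\mathcal T_t\hat V_{t+1})(s)-\nu\cdot s\},\qquad \hat V_t(s)=\max_{\nu\in\Lambda}\{\nu\cdot s+\beta_t(\nu)\}.$$

Then $R(P)=EV_1(0,d_1)$.

Let $K_t=\sum_{\tau\ge t}L_\tau$. The operator $\mathcal T_t$ maps families in $\mathcal L(Q_{t+1},K_{t+1})$ into $\mathcal L(Q_t,K_t)$. Nonnegativity and convexity are immediate. After substituting $(y,D,y')=(v_1-v_0,v_2-v_0,v_3-v_0)$, the minimand with its constraints is submodular, and we minimize over $v_3$. For the Lipschitz bound, retain the minimizer $y'$ when $D$ changes, and use $\max(y',\tilde y)$ when $y$ changes to $\tilde y$.

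Let $\mathcal G_t=\{g\in\mathcal L(Q_t,K_t):g\le\hat V_t\}$. This set is convex, and compact by the Arzelà–Ascoli theorem. We claim that it is nonempty and that

$$\max_{g\in\mathcal G_t}g(s)\ge\theta^{T+1-t}V_t(s)-(T+1-t)\kappa_0\qquad(s\in Q_t).\tag{9}$$

The claim holds for $T+1$. Assume it for $t+1$, and fix $\omega_t$ and $s=(y,D)$. The minimax theorem gives one $g\in\mathcal G_{t+1}$ for each successor such that

$$(\mathcal T_tg)(s)=\min_{y'}\Big\{r_t+E\Big[\max_{g'\in\mathcal G_{t+1}}g'(y',D+d_{t+1})\,\Big|\,\omega_t\Big]\Big\}\ge\theta^{T-t}V_t(s)-(T-t)\kappa_0 .$$

The inequality uses $r_t\ge0$. Apply Lemma 1 to $\mathcal T_tg$ at $s$. The resulting function lies below $\mathcal T_t\hat V_{t+1}$ and has slopes in $\Lambda$, so it lies below $\hat V_t$. This proves (9). In particular,

$$E\hat V_1(0,d_1)\ge\theta^TR(P)-T\kappa_0.\tag{10}$$

*Step 3: aggregating histories.* For $t<T$, apply the minimax theorem to $\beta_t(\nu)$, writing the maximum in $\hat V_{t+1}$ as a maximum over probability distributions on $\Lambda$. For each $(\omega_t,\nu,d_{t+1})$, this gives a distribution of $\nu_{t+1}$ such that

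$$\beta_t(\nu)=\gamma_t\big(\nu,E[\nu_{t+1}\mid\omega_t,\nu]\big)+E\big[\mu_{t+1}d_{t+1}+\beta_{t+1}(\nu_{t+1})\mid\omega_t,\nu\big].$$

Also $\beta_T(\nu)=\gamma_T(\nu,0)$. Let $\nu_1$ attain $\hat V_1(0,d_1)$, generate the later prices from these distributions, and put $\nu_{T+1}=0$. Then

$$E\hat V_1(0,d_1)=\sum_tE\big[\mu_td_t+\gamma_t(\nu_t,E[\nu_{t+1}\mid\omega_t,\nu_t])\big]\le A^- .$$

The inequality follows from the definition of $C_t$ and Jensen's inequality, since the pair probabilities of the prices are feasible in (6). Together with (5) and (10), this gives $R(P)\le(1+\delta)A^-+\zeta$.

*Step 4: general distributions.* For any $P\in\mathcal P$, round the demands down to a fine grid, keeping $r_t$, $Z_t$ and $\Lambda$ fixed. Steps 2 and 3 apply to the rounded distribution, with its own marginals in (6). A policy for the rounded demands is feasible for the original ones. Its expected reduced cost and the functions $C_t$ change by at most a constant times the mesh. Letting the mesh tend to zero gives $R(P)\le\varepsilon^-$, and (4) completes the proof. ∎

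### 3.2. The state aggregate

By (4), an upper bound on $z^*$ follows from a lower bound on $\inf_{\mathcal P}E_Pf$. For $j=1,\dots,J$, put

$$H_j=\prod_t\big[F_t^{-1}(2^{-j}),\,F_t^{-1}(1-2^{-j})\big],\qquad M_j=2^j\varepsilon^- .$$

Then

$$P(d\notin H_j)\le2T2^{-j}\quad(P\in\mathcal P),\qquad f\le M_j\ \text{ on }H_j.\tag{11}$$

The first statement is a union bound. For the second, take $v\in H_j$. A convex combination of the lower and upper tails of $F_t$, each of mass $2^{-j}$, is a submeasure of $F_t$ with mass $2^{-j}$ and mean $v_t$. Couple these submeasures on a common event, and couple the remainders on its complement. By (4) and Jensen's inequality, $2^{-j}f(v)\le\varepsilon^*\le\varepsilon^-$.

For a fixed level $j$, write $H_j=\prod_t[l_t,u_t]$ and define the intervals

$$\begin{aligned}
[x_t^-,x_t^+]&=\{x\in[0,B]:\varphi_t(x)\le M_j\},\\
[i_t^-,i_t^+]&=\{i\in[-B,B]:\psi_t(i)\le M_j\},\\
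[y_t^-,y_t^+]&=\{y\in[b_t,B]:\chi_t(y)\le M_j\},
\end{aligned}\tag{12}$$

with $y_0^\pm=i_0^\pm=0$. By (11), each $d\in H_j$ has an optimal plan whose values $x_t$, $i_t=y_t-D_t$ and $y_t$ lie in these intervals.

A *critical value* is a number $a\pm\sum_{s<\tau\le t}a_\tau$, where $0\le s\le t\le T$, the number $a$ is one of $0,y_s^\pm,y_t^\pm,i_s^\pm$, and $(a_\tau)$ is one of the sequences

$$x^+,\quad x^-,\quad l,\quad u,\quad x^+-u,\quad x^--l .$$

Let $\mathcal C$ be the set of critical values of all levels, so $|\mathcal C|=O(JT^2)$. Put

$$\eta=\frac{\delta}{432\,T^3J},\qquad \kappa=\frac{\zeta}{6TK}.$$

Cut $[-B,B]$ at its ends and at the points $c\pm\kappa((1+\eta)^m-1)$, for $c\in\mathcal C$ and $m=0,1,\dots$. The *cells* are the cut points and the open intervals between them. There are $O(|\mathcal C|\eta^{-1}\log(2+B/\kappa))$ cells. Two points $v,v'$ in the closure of one cell satisfy

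$$|v-v'|\le\eta\,(\operatorname{dist}(v,\mathcal C)+\kappa).\tag{13}$$

We build one layered network for each level $j$. Layer $0$ is the state $(0,0)$. A node in a later layer is a triple of cells. It represents the states $(y,D)$ for which $y$, $D$ and $y-D$ lie in the closures of the respective cells.

An arc in period $t$ joins layers $t-1$ and $t$, and is labelled by a cell contained in $[l_t,u_t]$. Its cost is the minimum of $r_t(y,y',D+d)$ subject to these conditions:

- $(y,D)$ belongs to its first node and $(y',D+d)$ to its second;
- $d$ lies in the closure of its label;
- $y'-y$, $y'-D-d$ and $y'$ lie in the respective intervals (12).

The arc is omitted if the conditions cannot be met.

The second aggregate problem sends flow through these networks from layer $0$ to layer $T$:

$$\begin{aligned}
A^+=\min\ &\text{total cost}\\
\text{subject to}\ \ &\text{flow through network }j\le4T2^{-j}\quad\text{for each }j,\\
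&\text{total flow}\ge1-2T2^{-J},\\
&\text{total period-}t\text{ flow with label }I\le F_t(I)\quad\text{for each }t\text{ and cell }I.
\end{aligned}\tag{14}$$

Here $F_t(I)$ is the probability of $I$. A path in a network may move its state within each node at no cost. The next lemma shows that little is gained by doing so.

**Lemma 3.** *If each $d_t$ lies in the period-$t$ label of a path in network $j$, then*

$$f(d)\le\text{cost of the path}+36T^2\eta M_j+2TK\kappa .$$

*Proof.* Choose a minimizer on each arc. Let $\hat x_t$ be its production, and let $\hat y_t$, $\hat D_t$ and $\hat i_t=\hat y_t-\hat D_t$ describe its final state. All three state values are zero at time $0$. As before, $D_t$ is the cumulative sum of $d$. Define the errors

$$e_t^y=\hat y_t-\hat y_{t-1}-\hat x_t,\qquad e_t^D=\hat D_t-\hat D_{t-1}-d_t,\qquad e_t^i=\hat i_t-\hat i_{t-1}-\hat x_t+d_t .$$

The error $e_t^y$ is a displacement of $\hat y_{t-1}$ within a closed cell. The errors $e_t^D$ and $e_t^i$ each combine a displacement of $\hat D_{t-1}$ or $\hat i_{t-1}$ with one of $d_t$.

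Let $\eta'=12T\eta\le1$. We seek a sequence $y_t$, with $y_0=0$, for which each variable $v\in\{y_t-y_{t-1},\ y_t-D_t,\ y_t\}$ satisfies

$$\hat v-\eta'(\hat v-v^-+\kappa)\le v\le\hat v+\eta'(v^+-\hat v+\kappa).\tag{15}$$

Here $\hat v$ is the corresponding path value, and $[v^-,v^+]$ is its interval in (12).

Each $y_t$ has two upper and two lower bounds in (15), one pair through $y_t$ and one through $y_t-D_t$. Propagating the interval of reachable values forward shows that (15) is solvable if the following hold for all $0\le s\le t$ with $t\ge1$:

1. Each upper bound on $y_s$, plus the largest allowed productions in periods $s+1,\dots,t$, is at least each lower bound on $y_t$.
2. Each lower bound on $y_s$, plus the smallest allowed productions in those periods, is at most each upper bound on $y_t$.

Consider a condition of the first kind. Let it involve the variables $v_s=y_s-\alpha D_s$ and $v'_t=y_t-\beta D_t$, where $\alpha,\beta\in\{0,1\}$. With unmarked sums taken over $s<\tau\le t$, put

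$$\begin{aligned}
S&=(v_s^+-\hat v_s)+\sum(x_\tau^+-\hat x_\tau)+(\hat v'_t-v_t'^{\,-}),\\
\Delta&=\hat v_s+\alpha D_s+\sum\hat x_\tau-\hat v'_t-\beta D_t .
\end{aligned}$$

Every term of $S$ is nonnegative. The condition follows if $|\Delta|\le\eta'(S+\kappa)$. Observe that

$$S+\Delta=G(d):=v_s^++\alpha D_s+\sum x_\tau^+-v_t'^{\,-}-\beta D_t .$$

The affine function $G$ is nonnegative on all of $H_j$, since each point of $H_j$ has a plan satisfying (12). The four cases are as follows.

| $(\alpha,\beta)$ | $\Delta$ | Demands occurring in $G$ | Their coefficient |
|---|---|---|---|
| $(0,0)$ | $-\sum e_\tau^y$ | none | |
| $(1,1)$ | $-\sum e_\tau^i$ | $s<\tau\le t$ | $-1$ |
| $(0,1)$ | $-\sum e_\tau^y+\sum_{\tau\le t}e_\tau^D$ | $\tau\le t$ | $-1$ |
| $(1,0)$ | $-\sum e_\tau^y-\sum_{\tau\le s}e_\tau^D$ | $\tau\le s$ | $+1$ |

Let $W$ be the sum of the absolute values of the errors in the relevant row, so $|\Delta|\le W$. Let $d^*=l$ in the last row and $d^*=u$ otherwise. Since $G(d^*)\ge0$,

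$$\sum_{\tau\text{ occurring in }G}|d_\tau-d_\tau^*|=G(d)-G(d^*)\le S+W.\tag{16}$$

Every quantity displaced in the errors of that row is within $2(S+W)$ of a critical value:

- For $d_\tau$, use $d_\tau^*$ and (16).
- For $\hat D_\tau$, use $\sum_{m\le\tau}d_m^*$. The distance is at most $(S+W)+W$.
- For $\hat i_\tau$, use $i_s^++\sum_{s<m\le\tau}(x_m^+-u_m)$. The distance is at most $S+(S+W)+W$.
- For $\hat y_\tau$, use $y_s^++\sum_{s<m\le\tau}x_m^+$ if $\alpha=0$, and $y_t^--\sum_{\tau<m\le t}x_m^+$ in the last row. The distance is at most $S+W$.

There are at most $3T$ displacements, so (13) gives $W\le3T\eta(2S+2W+\kappa)$. As $6T\eta\le1/2$, it follows that $W\le\eta'(S+\kappa)$, as required. Conditions of the second kind follow in the same way after exchanging all upper and lower endpoints, including $l$ and $u$. Thus (15) has a solution.

Each variable of this solution has the form $(1-\eta')\hat v+\eta'\tilde v$, with $\tilde v$ within $\kappa$ of its interval in (12). By convexity, the total reduced cost exceeds the cost of the path by at most $\eta'(3TM_j+K\kappa)$. Finally, $y_t+t\kappa$ is a feasible plan, and this shift costs at most $TK\kappa$. ∎

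**Lemma 4.** $\ 0\le A^+\le\inf_{P\in\mathcal P}E_Pf\le A^++\delta\varepsilon^*+\zeta$.

*Proof.* All arc costs are nonnegative. Given $P\in\mathcal P$, route each $d\in H_J$ along an optimal plan, in the network of the smallest $j$ with $d\in H_j$. By (11), this flow is feasible in (14). Its cost is at most $E_Pf$.

Conversely, decompose an optimal flow into paths. For each path, draw every $d_t$ from $F_t$ conditioned on the path's label. The unused parts of the marginals have a common mass of at most $2T2^{-J}$; couple them arbitrarily. This defines $P\in\mathcal P$. By Lemma 3,

$$\begin{aligned}
E_Pf&\le A^++\sum_{j=1}^J4T2^{-j}\cdot36T^2\eta\,2^j\varepsilon^-+2TK\kappa+2T2^{-J}KB\\
&\le A^++\frac\delta3\,\varepsilon^-+\frac\zeta3+\frac\zeta4 .
\end{aligned}$$

Lemma 2 gives $\varepsilon^-\le2\varepsilon^*+\zeta$, which finishes the proof. ∎

### 3.3. The bounds

**Proposition 1.** *Under the assumptions of Section 2, let*

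$$z^L=\bar z-(1+\delta)A^--\zeta,\qquad z^U=\bar z-A^+ .$$

*(a) Every $P\in\mathcal P$ satisfies $z^L\le z^*(P)\le z^U\le\bar z$.*

*(b) $z^L\ge z^{\min}-\delta\varepsilon^*-\zeta$.*

*(c) If $F_1$ has no atoms, then $z^U\le z^{\max}+\delta\varepsilon^*+\zeta$.*

*(d) The numbers of variables and constraints in (6) and (14) are polynomial in $T$, $1/\delta$ and $J$. If all inputs are rational and each $F_t$ is a finite mixture of point masses and uniform distributions, both bounds can be computed in time polynomial in the input length, $1/\delta$ and $\log(2+1/\zeta)$.*

*(e) If the inputs are rational and each $F_t$ has finite support, a number between $\varepsilon^*$ and $(1+2\delta)\varepsilon^*$ can be computed in time polynomial in the input length and $1/\delta$.*

*Proof.* Parts (a) and (b) follow from (4) and Lemmas 2 and 4.

For (c), by Lemma 4 it suffices to show that $\inf_{\mathcal P}R(P)\le\inf_{\mathcal P}E_Pf$. Fix $P\in\mathcal P$ and partition the demand space by a fine cubic grid. Since $F_1$ has no atoms, each grid interval for $d_1$ can be split into sets whose probabilities are those of the cubes above it. On the set assigned to a cube, draw each later $d_t$ from $F_t$ conditioned on the corresponding side of that cube. The new distribution has the same marginals and cube probabilities, and $d_1$ reveals the cube. Following a plan that is optimal at one point of the cube gives expected reduced cost at most $E_Pf+O(\text{mesh})$. This proves (c).

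The sizes in (d) were counted above. For the stated marginals, the integrals in (7) are concave and piecewise quadratic. With one variable for each piece, (6) becomes a convex quadratic program, solvable in polynomial time [12]. Problem (14) and the problems defining its arc costs are linear programs. All coefficients have polynomial length.

For (e), scale quantities so that the $k_t$, $b_t$ and demand values are integers. Let $P^0$ be the product of the marginals. Its support contains that of every $P\in\mathcal P$, so $R(P^0)=0$ implies $\varepsilon^*=0$.

Take an optimal policy for $P^0$ and replace every $y_t$ by $\lfloor y_t+U\rfloor$, using a single uniform $U\in[0,1)$. This preserves feasibility. It also preserves expected profit, since each $x_t$ and $y_t-D_t$ is rounded without bias to a neighboring integer. Hence some integer policy is optimal.

It follows that $R(P^0)=\bar z-z^*(P^0)$ is an integer multiple of $1/N$, where $N$ is the product of the denominators of $\bar z$, the cost coefficients and the marginal probabilities. Thus $\varepsilon^*=0$ or $\varepsilon^*\ge1/N$, and $\log N$ is polynomial in the input length. Take $\zeta=\delta/(2N)$. Return $0$ if $\varepsilon^-<1/N$, and return $\varepsilon^-$ otherwise. ∎

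The condition on $F_1$ is used only to let the first demand carry a forecast. If $z^{\max}$ is also allowed to range over outside forecasts, then (c) holds for all marginals, directly from Lemma 4.

## 4. Examples and Limits

The example in [3] has $T=3$, $\rho=0.9$, $p=-19$, $q=1.9$, $h=0.4$, $k=20000$ and $b_t=9500t$. Each demand is uniform on $[8000,10000]$. Producing 9500 in every period is optimal for every $P$, so

$$z^*(P)=-489155-0.4\sum_{t=1}^30.9^{t-1}E(9500t-D_t)^+ .$$

The three expectations are largest when the demands are equal, where they are $562.5t$. They are smallest when $d_2=18000-d_1$, where they are $562.5$, $1000$ and $1500$. Also $\bar z=-490201$, so $\varepsilon^*=130.75$.

| | Lower end | Upper end |
|---|---|---|
| Interval reported in [3] | −490695 | −247084 |
| Guarantee of Proposition 1 for $\delta=0.1$, $\zeta=1$ | at least −490346 | at most −490211 |
| Best possible interval | −490331.75 | −490226 |

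We have compared our bounds with the best valid ones because the formula printed in [3] can fail. Take $T=3$, $\rho=0.9$, $p=0$, $q=h=k=1$, $b_t=t$, and deterministic demands $(0,0,2)$. In the notation of [3], the aggregate solution is $X^*=1$, $I^{+,*}=1.09$ and $I^{-,*}=0$, with $\hat z=-2.9539$. The printed lower error term is zero, since $X^*-I^{+,*}+I^{-,*}-d_t<0$ for every $t$. Yet $z^*=-3.61$.

The next result explains why Proposition 1 is approximate. The reductions start from two standard hard problems: counting knapsack solutions [7] and Partition [11]. For related hardness results on dependence bounds, see Haus [10].

**Proposition 2.** *Computing $z^{\min}$ is #P-hard, and computing $z^{\max}$ is NP-hard. Both statements hold with stationary costs and capacity, $\rho=1/2$, $b_t=tb$, and marginals with at most two values.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with sum $S$. Let $\xi_1,\dots,\xi_n$ be fair 0–1 variables with arbitrary dependence.

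For the first statement, fix an integer $0\le W\le S$ and take

$$T=3n+1,\qquad p=8,\qquad q=5,\qquad h=9,\qquad k=TS,\qquad Tb=3nk-W.$$

The demands in block $j$, consisting of periods $3j-2,\,3j-1,\,3j$, are

$$k+a_j,\qquad k-a_j\xi_j,\qquad k-a_j,$$

and $d_T=0$. Thus $Tb-D_T=\sum_ja_j\xi_j-W$.

In this proof, $i_t^+$ and $i_t^-$ are the positive and negative parts of $i_t=y_t-D_t$, and $o_t=(x_t-k)^+$. Summation by parts shows that profit equals $8\sum_t\rho^{t-1}d_t$ minus

$$\sum_{t<T}\rho^{t-1}(5i_t^++4i_t^-)+\rho^{T-1}(i_T^++8i_T^-)+5\sum_t\rho^{t-1}o_t.\tag{17}$$

Let $t=3j-2$ and $u=\min(a_j,i_t^-)$. The planner chooses $u$ before seeing $\xi_j$. Inventory balance gives

$$i_{t-1}^++o_t\ge a_j-u,\qquad i_{t+1}^-+o_{t+1}\ge u(1-\xi_j).$$

The terms of (17) in $i_{t-1}^+,\,o_t,\,i_t^-,\,o_{t+1},\,i_{t+1}^-$ therefore total at least

$$\rho^{t-1}\big[5(a_j-u)+4u+2u(1-\xi_j)\big]=8^{1-j}\big[5a_j+u(1-2\xi_j)\big].$$

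These terms are disjoint for different blocks. The last period contributes at least $8^{-n}(Tb-D_T)^+$.

Let $\alpha_j=P(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})$. The conditional expectation of the block bound is smallest for $u=a_j\mathbf 1\{\alpha_j>1/2\}$. With this $u$, all the bounds are attained by producing

$$k+a_j-u,\qquad k-a_j\xi_j+u\xi_j,\qquad k-a_j+u(1-\xi_j)$$

in block $j$, and $(Tb-D_T)^+\le k$ in the last period. This policy is feasible, since production before period $T$ is always at least $k-S\ge b$. Using $E\alpha_j=1/2$, we obtain

$$z^*(P)=z_0+\sum_j8^{1-j}a_j\,E\big|\alpha_j-\tfrac12\big|-8^{-n}E\Big(\sum_ja_j\xi_j-W\Big)^+,\tag{18}$$

where $z_0=8\sum_t\rho^{t-1}\bar d_t-5\sum_j8^{1-j}a_j$.

Replace $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn by independent fair variables. Replacing $\xi_j$ changes the last expectation in (18) by at most $a_jE|\alpha_j-\frac12|$. Since $8^{1-j}>8^{-n}$, independence is the unique minimizer of (18).

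Thus $z^{\min}$ determines $E(\sum_ja_j\xi_j-W)^+$ for independent $\xi_j$. For $W<S$, the difference between these expectations at $W$ and $W+1$ is $2^{-n}$ times the number of subsets with sum exceeding $W$. Computing that number is #P-hard.

For the second statement, take $T=n+1$, $p=q=k=0$ and $h=1$. Let $d_t=TS-a_t\xi_t$ for $t\le n$, let $d_T=0$, and let $Tb=nTS-S/2$. The plan $y_t=tb$ is optimal, and $tb\le D_t$ for $t\le n$. Hence

$$z^*(P)=-2^{-n}E\Big(\sum_ja_j\xi_j-\frac S2\Big)^+=-2^{-n-1}E\Big|\sum_ja_j\xi_j-\frac S2\Big| .$$

If the $a_j$ can be split into two sets of equal sum, choosing each set with probability $1/2$ gives $z^{\max}=0$. Otherwise $z^{\max}\le-2^{-n-2}$. ∎

Both reductions need only absolute accuracy $2^{-O(T)}$. The second also survives spreading the atoms of $F_1$ over exponentially short intervals, since the optimal plan does not change. Unless P = NP, therefore, neither (b) nor (c) can be achieved in time polynomial in the input length, $\log(1/\delta)$ and $\log(1/\zeta)$.

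Equation (18) also shows that the worst case need not be perfectly correlated demand, which reveals the future to the planner. In that family the unique worst distribution has $2^n$ scenarios. Problem (6) can approximate such cases at polynomial size because different histories share a price.

## 5. Conclusions

For the single-product problem with bounded nonnegative demands, the marginals determine a smallest interval containing the optimal value. Aggregation by prices approximates its lower end to within $\delta\varepsilon^*+\zeta$. Aggregation by states does the same for its upper end when the first demand has no atoms. Neither stationarity nor independence is needed, and exact computation of either end is hard.

The aggregates retain all $T$ periods and are much larger than the one-period problem of [3]. We have not tried to minimize the degrees of the polynomials. When the first demand has atoms and no forecasts are available, the upper bound remains valid, but we have not proved it nearly optimal.
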